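\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\numberwithin{equation}{section}

\newcommand{\Rb}{\mathbb R}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\Xs}{\mathcal X^\sharp}
\newcommand{\Xh}{\hat{\mathcal X}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title[Sharp error bounds for sensing tensors]{Sharp error bounds for sensing tensors of any order with Gaussian filters}
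\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chr\'etien and Wei showed that nuclear norm minimization recovers an $n_1\times\cdots\times n_D$ tensor from $m$ Gaussian measurements with an error of order $m^{-1/2}\sum_d\sqrt{n_d}$ times its nuclear norm. We determine the true size of this error. Let $N=\prod_d n_d$, $S=\sum_d(n_d-1)$ and $L=\sum_d(n_d-1)\log\frac{eS}{n_d-1}$. For every format and every $m<N$, the minimax error on the nuclear norm ball, over all nonadaptive random filters and all decoders, is $\min\{1,\sqrt{L/m}\}\sqrt{1-m/N}$ up to absolute constants. When $L/S\to\infty$, as for cubic tensors of growing order, and $L\ll m\ll N$, the worst-case error of nuclear norm minimization is exactly $(1+o(1))\sqrt{L/m}$. The upper bound is a special case of an oracle inequality whose two leading constants tend to one. A key step is to show that a Gaussian tensor has nuclear norm of order $N/\sqrt L$, uniformly in its order.
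\end{abstract}

\maketitle

\section{Introduction}
Multiway arrays arise in statistics, machine learning and signal processing, both as data and as moments of latent variable models; see the surveys \cite{KB} and \cite{AGHKT}. The number of their entries grows exponentially with the order. One would therefore like to reconstruct them from few linear measurements, and to know how the order affects the accuracy.

For Gaussian measurements, Chr\'etien and Wei \cite{CW} used the mean width method of \cite{Ver} to bound the error of nuclear norm minimization. For an $n\times\cdots\times n$ tensor of order $D$ and unit nuclear norm, their bound is of order $D\sqrt{n/m}$. Better estimates of the operator norm of a Gaussian tensor \cite{TS}, \cite{DM} reduce it to the order $\sqrt{nD\log D/m}$. The classical lower bound argument gives only the order $\sqrt{n/m}$, which does not depend on $D$ at all.

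The purpose of this paper is to close this gap in all formats. We first replace the bound of \cite{CW} by an oracle inequality (Theorem \ref{oracle}). We then show that its leading constant is attained in high order (Theorem \ref{exact}). For cubic tensors and $nD\log D\ll m\ll n^D$, the worst-case error of nuclear norm minimization is thus
\[
(1+o(1))\sqrt{\frac{(n-1)D\log D}{m}}\qquad\text{as }D\to\infty,
\]
whatever the behaviour of $n\ge2$. Last, we compute the minimax error up to absolute constants for every number of measurements (Theorem \ref{minimax}). The probabilistic estimates are gathered in Section \ref{sec:random}.

\section{Basic facts about tensors}

\subsection{Notations and tensor norms}
Throughout, $D\ge2$ and $n_1,\ldots,n_D\ge2$. We write $N=n_1\cdots n_D$ and $n_*=\max_d n_d$. The space $\Rb^{n_1\times\cdots\times n_D}$ carries the entrywise scalar product and the Frobenius norm $\|\cdot\|_F$. An \emph{atom} is a tensor $u^{(1)}\otimes\cdots\otimes u^{(D)}$ whose factors are unit vectors. The operator norm $\|\Xc\|$ is the largest scalar product of $\Xc$ with an atom. The nuclear norm $\|\cdot\|_*$ is its dual, and its unit ball $B_*$ is the convex hull of the atoms. Splitting a tensor into its fibers of length $n_*$ gives the last of the inequalities
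\begin{equation}\label{crude}
\|\Xc\|\le\|\Xc\|_F\le\|\Xc\|_*\le\sqrt{N/n_*}\,\|\Xc\|_F .
\end{equation}
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. In particular, they do not depend on $D$.

\subsection{The effective dimension of a format}
Put $s_d=n_d-1$, $S=\sum_d s_d$, $p_d=s_d/S$, and
\[
h=1+\sum_{d=1}^D p_d\log\frac1{p_d},\qquad L=hS=\sum_{d=1}^D s_d\log\frac{eS}{s_d}.
\]
In the cubic case, $h=\log(eD)$ and $L=(n-1)D\log(eD)$. In general, Jensen's inequality gives $h\le\log(eD)$ and $h\le e^{h-1}\le(\sum_d\sqrt{p_d})^2$. Hence
\begin{equation}\label{compare}
\sqrt L\le\min\Big\{\sqrt{S\log(eD)},\ \sum_d\sqrt{n_d-1}\Big\}.
\end{equation}
Since $\max_dp_d\ge e^{1-h}$ and $N\ge2^{D-1}S/D$, we also have
\begin{equation}\label{elem}
S\ge D\ge e^{h-1},\qquad n_*\ge\frac{L}{he^{h-1}},\qquad \frac LN\le2^{1-D}D\log(eD).
\end{equation}
Error terms are expressed through
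\[
\kappa=(2+2h)^{1/(2h)}\in(1,2],\qquad \eta=\frac{\log(2h)}h .
\]
The quantities $\kappa-1$, $1/\sqrt L$ and $\sqrt{L/N}$ are all at most $C\eta$, and $\eta\to0$ as $h\to\infty$. We let $h_0$ be an absolute constant, large enough for the finitely many numerical inequalities in which it is used. By \eqref{elem}, the condition $h\ge h_0$ makes $S$, $L$ and $N/L$ large as well.

\subsection{Random tensors}
We denote by $\gamma$ a standard normal variable and by $\Gc$ a tensor with independent standard normal entries. A \emph{random atom} $\Uc$ has independent factors, uniform on their unit spheres. It satisfies $\Eb[\langle\Xc,\Uc\rangle\,\Uc]=\Xc/N$. Its scalar product $q$ with a fixed atom is a symmetric random variable, whose law does not depend on that atom. The moments of a coordinate on the sphere give
\begin{equation}\label{mu}
\mu_j:=\Eb q^{2j}=\prod_{i=0}^{j-1}\frac1{F(2i+1)},\qquad\text{where}\quad F(t)=\prod_{d=1}^D\Big(1+\frac{s_d}t\Big).
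\end{equation}
Note that $F(1)=N$.

\section{Tensor recovery from Gaussian measurements}

\subsection{Previous works}
An unknown tensor $\Xs$ is observed through $y=A\Xs$, where $A\Xc=(\langle\Gc_i,\Xc\rangle)_{i\le m}$ and the filters $\Gc_i$ are independent copies of $\Gc$. Let $\Xh$ be any solution, chosen as a Borel function of $(A,y)$, of
\begin{equation}\label{prog}
\min_{\Xc}\ \|\Xc\|_*\quad\text{s.t.}\quad A\Xc=y .
\end{equation}
This is the atomic norm program of \cite{CRPW}. The norm is NP-hard to compute for $D\ge3$ \cite{FL}, and we are concerned only with statistical accuracy; see \cite{CZJ} for algorithms. Results on tensors of low rank, based on the subdifferential or the decomposability of the norm, can be found in \cite{CW2}, \cite{RYC} and \cite{GJL}.

The main theorem of \cite{CW} makes no assumption on $\Xs$. It reads
\begin{equation}\label{source}
\Eb\|\Xh-\Xs\|_F\le4\sqrt\pi\,\frac{\sqrt{n_1}+\cdots+\sqrt{n_D}}{\sqrt m}\,\|\Xs\|_* .
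\end{equation}
(The statement in \cite{CW} has $m$ in the denominator. Its proof gives $\sqrt m$, and Theorem \ref{minimax} shows that the printed version cannot hold.) The sum in \eqref{source} is an upper bound for $\Eb\|\Gc\|$. Tomioka and Suzuki \cite{TS} obtained $\Eb\|\Gc\|\le C\sqrt{S\log D}$, and Dartois and McKenna \cite{DM} improved the constants by a moment method. Lin and Lu \cite{LL} showed that the order $\sqrt{D\log D}$ is attained for $2\times\cdots\times2$ tensors.

These results do not tell whether the resulting error bound is attained. That depends on the size of $B_*$ at small scales, which its mean width does not determine. For matrices, the Gelfand widths of $B_*$ are known \cite{CD}. For tensors, the standard lower bounds use \eqref{crude} and lose a factor $\sqrt{L/n_*}$, which is of order $\sqrt{D\log D}$ in the cubic case. A gap growing with the order is also present in the volume estimates of Aubrun and Szarek \cite{AS} for the related body of separable states. We know of no earlier lower bound on the recovery error with the correct dependence on $D$.

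Our upper bound follows a known scheme for minimum norm interpolation. Gordon's inequality bounds the error in terms of the norm of the interpolant, as in Koehler, Zhou, Sutherland and Srebro \cite{KZSS}. That norm is then controlled by interpolating a residual, as in Wojtaszczyk \cite{Woj} and in Chinot, L\"offler and van de Geer \cite{CLG}. With \eqref{crude}, the second step would again lose the factor $\sqrt{L/n_*}$. The first inequality of Theorem \ref{oracle} needs only the known tools. The second one and the lower bounds rest on the new estimates of Sections \ref{sec:overlap}--\ref{sec:entropy}.

\subsection{An oracle inequality for nuclear norm minimization}

\begin{theo}\label{oracle}
For every format, every $m\ge1$ and every $\Xs$,
\begin{equation}\label{plain}
\Eb\|\Xh-\Xs\|_F\le\frac{\kappa\sqrt L+2}{\sqrt m}\,\|\Xs\|_*\le4\sqrt{\frac Lm}\,\|\Xs\|_* .
\end{equation}
If $m\le N-3$, then for every tensor $\Zc$,
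\begin{equation}\label{orac}
\Eb\|\Xh-\Xs\|_F\le\frac{\kappa\sqrt L+2}{\sqrt m}\,\|\Zc\|_*
+\bigg((1+C\eta)\sqrt{\frac N{N-m-2}}+\frac1{\sqrt m}\bigg)\|\Xs-\Zc\|_F .
\end{equation}
\end{theo}

\begin{proof}
We use the following form of Gordon's min-max inequality \cite{Gor}, \cite{TOH}. Let $K$ be a compact set of tensors and $\psi$ a continuous function on $K$. Let $g$ be a standard Gaussian vector of $\Rb^m$, and let $A,\gamma,g,\Gc$ be independent. Then
\[
\Eb\min_{\Hc\in K}\big\{\|A\Hc\|_2+\gamma\|\Hc\|_F+\psi(\Hc)\big\}
\ge\Eb\min_{\Hc\in K}\big\{\|g\|_2\|\Hc\|_F+\langle\Gc,\Hc\rangle+\psi(\Hc)\big\}.
\]
For $a>0$, we choose
\[
K=\{\Hc:\|\Xs+\Hc\|_*\le\|\Xs\|_*\},\qquad \psi(\Hc)=\frac a2\|\Xs+\Hc\|_*^2-\sqrt m\,\|\Hc\|_F .
\]
The tensor $\Xh-\Xs$ lies in $K\cap\ker A$ and is independent of $\gamma$. So the left-hand side is at most $\frac a2\Eb\|\Xh\|_*^2-\sqrt m\,\Eb\|\Xh-\Xs\|_F$.

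Put $b=\big|\sqrt m-\|g\|_2\big|$. The standard bound $\Eb\|g\|_2\ge m/\sqrt{m+1}$ gives $\Eb b^2\le1$. With $z=\|\Xs+\Hc\|_*$, the expression minimized on the right-hand side is at least
\[
-b\,(z+\|\Xs\|_F)-\|\Gc\|z-\langle\Gc,\Xs\rangle+\frac a2z^2
\ \ge\ -\frac{(\|\Gc\|+b)^2}{2a}-b\|\Xs\|_F-\langle\Gc,\Xs\rangle .
\]
We take expectations, apply Lemma \ref{opnorm} and optimize in $a$. This yields
\begin{equation}\label{key}
\sqrt m\,\Eb\|\Xh-\Xs\|_F\le(\kappa\sqrt L+1)\big(\Eb\|\Xh\|_*^2\big)^{1/2}+\|\Xs\|_F .
\end{equation}
Both $\|\Xh\|_*$ and $\|\Xs\|_F$ are at most $\|\Xs\|_*$, which proves \eqref{plain}.

For \eqref{orac} we may assume $\Zc\ne\Xs$. Let $\Vc$ be given by Lemma \ref{interp} for $\Rc=(\Xs-\Zc)/\|\Xs-\Zc\|_F$. The tensor $\Zc+\|\Xs-\Zc\|_F\Vc$ is feasible for \eqref{prog}, so
\[
\big(\Eb\|\Xh\|_*^2\big)^{1/2}\le\|\Zc\|_*+(1+C\eta)\sqrt{\frac mL}\sqrt{\frac N{N-m-2}}\,\|\Xs-\Zc\|_F .
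\]
We insert this in \eqref{key}, together with $\|\Xs\|_F\le\|\Zc\|_*+\|\Xs-\Zc\|_F$. Since $\kappa+1/\sqrt L\le1+C\eta$, we obtain \eqref{orac}.
\end{proof}

By \eqref{compare}, the bound \eqref{plain} is smaller than \eqref{source} in every format. The bound \eqref{orac} can be much smaller still, already for $D=3$. For instance, Theorem \ref{nuclear} provides a tensor $\Rc$ with $\|\Rc\|_F=1$ and $\|\Rc\|_*\ge\frac12\sqrt{N/L}$. Let $\Zc$ be an atom, $\Xs=\Zc\pm\varepsilon\Rc$ and $m\le N/3$. For one choice of sign, the right-hand side of \eqref{source} exceeds $\varepsilon\sqrt{N/m}$, whereas \eqref{orac} gives $C(\sqrt{L/m}+\varepsilon)$.

\subsection{The exact worst-case error}
We write $o_\Pb(1)$ for a random quantity that tends to zero in probability.

\begin{theo}\label{exact}
Along any sequence of formats and sample sizes such that $h\to\infty$, $m/L\to\infty$ and $m/N\to0$,
\[
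\sup_{\Xs\ne0}\frac{\Eb\|\Xh-\Xs\|_F}{\|\Xs\|_*}=(1+o(1))\sqrt{\frac Lm}.
\]
\end{theo}

\begin{proof}
The upper bound is \eqref{plain}. For the lower bound, fix $\varepsilon>0$ and let $k=\lceil(1+\varepsilon)^2m/L\rceil$. Take $\Xs=\Uc_1+\cdots+\Uc_k$, where the $\Uc_i$ are random atoms, independent of each other and of $A$. The products $\langle\Uc_i,\Uc_j\rangle$, $i<j$, are centered and uncorrelated, with variance $1/N$. Thus
\begin{equation}\label{var}
\Eb\Big\|\sum_{i\le k}\Uc_i\Big\|_F^2=k,\qquad \operatorname{Var}\Big\|\sum_{i\le k}\Uc_i\Big\|_F^2\le\frac{2k^2}N,
\end{equation}
and $\|\Xs\|_F=(1+o_\Pb(1))\sqrt k$. Let $\Rc=\Xs/\|\Xs\|_F$. We will show that $\Xh$ captures almost nothing of $\Xs$ in the direction $\Rc$.

Lemma \ref{interp}, applied conditionally on $\Xs$, gives
\begin{equation}\label{small}
\|\Xh\|_*\le(1+o_\Pb(1))\sqrt{m/L}\,\|\Xs\|_F .
\end{equation}
Put $\xi=A\Rc$ and $\Yc=A^t\xi/\|\xi\|_2$. Conditionally on the atoms, $\xi$ is a standard Gaussian vector, independent of the restriction of $A$ to $\Rc^\perp$. Therefore
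\begin{equation}\label{split}
\Yc=\|\xi\|_2\,\Rc+\Gc',
\end{equation}
where $\Gc'$ is a standard Gaussian tensor of $\Rc^\perp$, independent of $\xi$. With an independent $\gamma$, the tensor $\Gc=\Gc'+\gamma\Rc$ is standard Gaussian and independent of the atoms. Now
\[
\Tc:=\Gc+\sqrt L\,\Xs=\Yc+\omega\Rc,\qquad \omega=\gamma+\sqrt L\,\|\Xs\|_F-\|\xi\|_2=(\varepsilon+o_\Pb(1))\sqrt m .
\]
As $kL/N\to0$, Lemma \ref{spikes} gives $\|\Tc\|\le(1+o_\Pb(1))\sqrt L$. The constraint $A\Xh=A\Xs$ gives $\langle\Yc,\Xh\rangle=\|\xi\|_2\|\Xs\|_F$. Using \eqref{small}, we get
\[
\omega\langle\Rc,\Xh\rangle\le\|\Tc\|\,\|\Xh\|_*-\|\xi\|_2\|\Xs\|_F\le o_\Pb(1)\sqrt m\,\|\Xs\|_F .
\]
It follows that
\[
\|\Xh-\Xs\|_F\ge\|\Xs\|_F-\langle\Rc,\Xh\rangle\ge(1-o_\Pb(1))\sqrt k .
\]
Since $\|\Xs\|_*\le k$, averaging over the atoms shows that the supremum is at least
\[
\frac{1-o(1)}{\sqrt k}=\frac{1-o(1)}{1+\varepsilon}\sqrt{\frac Lm}.
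\]
It remains to let $\varepsilon\to0$.
\end{proof}

In this regime, \eqref{orac} becomes
\[
\Eb\|\Xh-\Xs\|_F\le(1+o(1))\min_{\Zc}\Big\{\sqrt{L/m}\,\|\Zc\|_*+\|\Xs-\Zc\|_F\Big\}.
\]
The tensors used in the proof show that neither coefficient can be lowered: take $\Zc=\Xs$ for the first one and $\Zc=0$ for the second.

\subsection{The minimax error}
A \emph{scheme} consists of a random linear map $A$ into $\Rb^m$, with an arbitrary law, and of a Borel decoder $\Delta(A,y)$, which may also be randomized. The filters are thus nonadaptive, but they may be dependent or deterministic. Define
\[
\mathfrak R_m=\inf_{\text{schemes}}\ \sup_{\Xc\in B_*}\ \Eb\|\Delta(A,A\Xc)-\Xc\|_F .
\]

\begin{theo}\label{minimax}
For every format and every $1\le m<N$,
\[
c\,\min\Big\{1,\sqrt{\frac Lm}\Big\}\sqrt{1-\frac mN}\ \le\ \mathfrak R_m\ \le\ 10\,\min\Big\{1,\sqrt{\frac Lm}\Big\}\sqrt{1-\frac mN}.
\]
The upper bound is achieved with Gaussian filters.
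\end{theo}

The lower bound uses two known kinds of priors. Gaussian priors were used by Heinrich \cite{Hei}. Superposing codewords with geometrically decreasing weights is an idea of Do Ba, Indyk, Price and Woodruff \cite{DIPW}; see also \cite{KW} for the nonadaptive approximation of vectors. The dependence on the format comes from Theorems \ref{nuclear} and \ref{packing}.

\begin{proof}
\emph{Upper bound.} If $m\le N/2$, we use either $\Xh$ or the zero estimator, and \eqref{plain} gives the error $\min\{1,4\sqrt{L/m}\}$.

If $m>N/2$, we do the same with the map $A_1$ formed by the first $m_1=\lfloor N/2\rfloor\ge m/3$ filters. We then project the result orthogonally onto $\{\Xc:A\Xc=y\}$, which projects the error onto $\ker A$. Given $A_1$, this kernel is a uniformly distributed subspace of $\ker A_1$ of dimension $N-m$. So the conditional mean squared error is multiplied by at most $(N-m)/(N-m_1)\le2(1-m/N)$. The bound follows because $4\sqrt6\le10$.

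\emph{Lower bound by Gaussian priors.} Let $E$ be a subspace of dimension $\ell>m$, let $\Gc_E$ be standard Gaussian in $E$, and let $\sigma=1/(4\Eb\|\Gc_E\|_*)$. Then $\Xc=\sigma\Gc_E$ belongs to $B_*$ with probability at least $3/4$.

Condition on the randomness of the scheme and on the component of $\Gc_E$ orthogonal to $E\cap\ker A$. The estimate is then fixed, while the other component is standard Gaussian in dimension at least $\ell-m$. We use Anderson's inequality and the fact that the median of $\chi^2_j$ exceeds $j/4$. They show that the error is at least $\sigma\sqrt{\ell-m}/2$ with probability at least $1/2$. Both events occur together with probability at least $1/4$, so
\begin{equation}\label{gauss}
\mathfrak R_m\ge\frac{\sqrt{\ell-m}}{32\,\Eb\|\Gc_E\|_*}.
\end{equation}

If $m\ge N/2048$, we take for $E$ the whole space. Theorem \ref{nuclear} gives $\mathfrak R_m\ge c\sqrt{L/N}\sqrt{1-m/N}$, as required.

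If $m<N/2048$ and $h<h_0$, we take the tensors supported on $k=\lceil2m/n_*\rceil$ fixed parallel fibers of length $n_*$. Then $\ell=kn_*\ge2m$ and $\Eb\|\Gc_E\|_*\le k\sqrt{n_*}$, so \eqref{gauss} gives $\mathfrak R_m\ge c/\sqrt k$. This suffices, since $n_*\ge cL$ by \eqref{elem}.

\emph{Lower bound for $m<N/2048$ and $h\ge h_0$.} Let $k=\lceil512m/L\rceil$ and $\rho=(2k)^{-1/2}$. It is enough to prove $\mathfrak R_m\ge\rho/16$. Since $L\le N/4$, we have $k\le N/(2L)$. Let $\mathfrak P$ be the set given by Theorem \ref{packing}, so that $\log|\mathfrak P|\ge8m$.

For $i\ge0$, let $\Pc_i$ be uniform on $\mathfrak P$ and let $\zeta_i$ be uniform on the Frobenius ball of radius $\rho/(10\sqrt N)$, all these variables being independent. Put
\[
\Bc_i=\Pc_i+\zeta_i,\qquad \Xc=\sum_{i\ge0}20^{-i}\Bc_i .
\]
By \eqref{crude}, $\|\Xc\|_*\le2$. Moreover $\|\Xc-\Pc_0\|_F\le\rho/10+2.1\rho/19<\rho/4$.

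Suppose that $\mathfrak R_m<\rho/16$. After rescaling, some scheme has worst-case error below $\rho/8$ on $2B_*$. By Fubini's theorem we can fix its randomness so that its mean error on the random tensor $\Xc$ remains below $\rho/8$. With probability at least $1/2$ the error is then below $\rho/4$, in which case $\Pc_0$ is the point of $\mathfrak P$ closest to the estimate. Fano's inequality gives, for $y=A\Xc$,
\[
I(\Pc_0;y)\ge\tfrac12\log|\mathfrak P|-\log2>3m .
\]
On the other hand, $y$ has compact support and, thanks to $\zeta_0$, a bounded density on the range of $A$. Its differential entropy $\Ent(y)$ on that space is therefore finite. We have $y=A\Bc_0+y'/20$, where $y'$ is a copy of $y$ independent of $(\Pc_0,\zeta_0)$. Hence
\[
I(\Pc_0;y)\le I(\Pc_0,\zeta_0;y)=\Ent(y)-\Ent(y'/20)=\operatorname{rank}(A)\log20\le3m,
\]
which is a contradiction.
\end{proof}

A decay in $1/m$ is therefore impossible in the Frobenius norm. It does hold in the operator norm, after the usual debiasing step.

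\begin{coro}
For $1\le m\le N/2$, the minimax error on $B_*$ in the operator norm lies between $c\min\{1,L/m\}$ and $C\min\{1,L/m\}$.
\end{coro}

\begin{proof}
Replacing an estimate by a nearest point of $B_*$ in the operator norm at most doubles its error. The new error $\Hc$ satisfies $\|\Hc\|_F^2\le\|\Hc\|_*\|\Hc\|\le2\|\Hc\|$. The minimax error is thus at least $\mathfrak R_m^2/4$.

For the upper bound, the zero estimator settles the case $m\le L$. Otherwise, we compute $\Xh$ from $m_1=\lfloor m/2\rfloor$ Gaussian filters. With the map $A_2$ formed by $m_1$ further filters, we put $\check\Xc=\Xh+m_1^{-1}A_2^tA_2(\Xs-\Xh)$. Let $\Rc$ be the direction of $\Xs-\Xh$ and $\xi=A_2\Rc$. As in \eqref{split},
\[
\check\Xc-\Xs=\|\Xs-\Xh\|_F\bigg[\Big(\frac{\|\xi\|_2^2}{m_1}-1\Big)\Rc+\frac{\|\xi\|_2}{m_1}\,\Gc'\bigg].
\]
Jensen's inequality gives $\Eb\|\Gc'\|\le\Eb\|\Gc\|$. By Lemma \ref{opnorm}, the conditional mean of the operator norm of the bracket is at most $(\sqrt2+\kappa\sqrt L)/\sqrt{m_1}$. Then \eqref{plain} yields $\Eb\|\check\Xc-\Xs\|\le16L/m_1$.
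\end{proof}

\section{Some estimates on random tensors}\label{sec:random}

\subsection{The operator norm of a Gaussian tensor}
For even $r$, the first inequality below is Theorem 2.1 of \cite{DM}, and the way we use it also comes from that paper. We give the short proof, since we need an explicit bound in every format.

\begin{lemm}\label{opnorm}
For every tensor $\Xc$ and every real $r\ge1$,
\begin{equation}\label{mom}
\|\Xc\|^r\,\Eb|q|^r\le\Eb|\langle\Xc,\Uc\rangle|^r,\qquad \Eb|q|^r\ge e^{-L/2}\Big(1+\frac rS\Big)^{-S/2}.
\end{equation}
Moreover, $(\Eb\|\Gc\|^2)^{1/2}\le\kappa\sqrt L$.
\end{lemm}

\begin{proof}
Let $\Uc_0$ be an atom with $\langle\Xc,\Uc_0\rangle=\|\Xc\|$. Given the $D$ scalar products between the factors of $\Uc$ and those of $\Uc_0$, the mean of $\Uc$ is $\langle\Uc,\Uc_0\rangle\,\Uc_0$. Jensen's inequality gives the first claim.

Let $u$ be uniform on the unit sphere of $\Rb^{n_d}$, and put $a=r/2$ and $b=s_d/2$. For $z>0$ we have $(\log\Gamma)''(z+\frac12)=\sum_{i\ge0}(z+i+\frac12)^{-2}\le1/z$. Therefore
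\begin{align*}
-\log\Eb|u_1|^r&=\log\frac{\Gamma(a+b+\frac12)\Gamma(\frac12)}{\Gamma(a+\frac12)\Gamma(b+\frac12)}\le\int_0^a\!\!\int_0^b\frac{dx\,dz}{x+z}\\
&=a\log\Big(1+\frac ba\Big)+b\log\Big(1+\frac ab\Big)\le\frac{s_d}2\log\frac{e(S+r)}{s_d}.
\end{align*}
Summing over $d$ gives the second claim.

Finally, Stirling's formula gives $\Eb|\gamma|^r\le\sqrt2\,(r/e)^{r/2}$. We apply \eqref{mom} to $\Gc$ with $r=L\ge2$ and obtain
\[
(\Eb\|\Gc\|^L)^{1/L}\le2^{1/(2L)}(1+h)^{1/(2h)}\sqrt L\le\kappa\sqrt L .\qedhere
\]
\end{proof}

\subsection{The overlap of two random atoms}\label{sec:overlap}
The next lemma underlies the rest of the paper. It says that the moments of $q$ decrease very fast until they reach a level close to $e^{-L/2}$. Put
\[
L_0=L-18S\log h .
\]

\begin{lemm}\label{overlap}
Let $h\ge h_0$. There is an integer $J$, with $2\le J\le S$ and $2J-3\le S$, such that
\[
N\mu_J\le e^{-L_0/2}\qquad\text{and}\qquad N\mu_j\le\bigg(\frac{(2j-1)^3}{h^8S^3}\bigg)^{j-1}\quad\text{for }2\le j<J .
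\]
\end{lemm}

\begin{proof}
We have
\[
\int_0^S\log F(t)\,dt=\sum_d\Big[S\log\Big(1+\frac{s_d}S\Big)+s_d\log\Big(1+\frac S{s_d}\Big)\Big]\ge L-S .
\]
Since $F(t)\le(1+1/t)^S$, we also have $\int_0^3\log F\le3S$. Thus $\int_3^S\log F\ge(h-4)S$.

Let $\beta=16\log h$, so that $7\le\beta<h-4$. Choose $t_0\in(3,S)$ with $\int_{t_0}^S\log F=\beta S$, and let $J$ be the least integer with $2J-1>t_0$. Then $J\ge2$ and $2J-3\le S$, whence $J\le S$. As $F$ is decreasing, \eqref{mu} gives
\[
-\log(N\mu_J)=\sum_{i=1}^{J-1}\log F(2i+1)\ge\frac12\int_3^{t_0}\log F\ge\frac{L-(4+\beta)S}2\ge\frac{L_0}2 .
\]

Now let $2\le j<J$, and put $t=2j-1\le t_0$ and $u=\log(S/t)>0$. The function
\[
f(v)=\log F(Se^{-v})=\sum_d\log(1+p_de^v)
\]
is positive, increasing and convex, and $f(0)\le1$. By the choice of $t_0$,
\[
\beta\le\frac1S\int_t^S\log F=\int_0^uf(v)e^{-v}\,dv .
\]
Monotonicity gives $\beta\le f(u)$. Convexity gives $f(v)\le1+vf(u)/u$ on $[0,u]$, and hence $\beta\le1+f(u)/u$. Averaging these two lower bounds on $f(u)$, we find
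\[
f(u)\ge\frac\beta2+\frac{\beta-1}2\,u\ge8\log h+3u .
\]
In other words, $F(t)\ge h^8(S/t)^3$. By \eqref{mu}, $N\mu_j\le F(t)^{-(j-1)}$, which ends the proof.
\end{proof}

\begin{lemm}\label{mgf}
Let $h\ge h_0$ and $\delta\in[1/h,1]$. Put $\lambda=L/(4\delta)$ and $\bar q=q\mathbf 1_{\{|q|\le\delta\}}$. Then
\[
\Pb(|q|>\delta)\le\frac1N\,e^{-L/2+11S\log h},\qquad \Eb e^{\lambda\bar q}\le e^{\lambda^2/N}.
\]
\end{lemm}

\begin{proof}
Lemma \ref{overlap} gives $\delta^{-2J}\mu_J\le N^{-1}e^{-L/2+11S\log h}$, and the first claim follows from Markov's inequality.

By symmetry, $\Eb e^{\lambda\bar q}=1+\sum_{j\ge1}\lambda^{2j}\Eb\bar q^{2j}/(2j)!$. The term $j=1$ is at most $\lambda^2/(2N)$. For $2\le j<J$, put $t=2j-1\le S$. Since $(2j)!\ge(t/e)^{2j-2}$ and $\lambda\le h^2S/4$, the term of index $j$ is at most
\[
\frac{\lambda^2}N\bigg(\frac{e^2\lambda^2}{t^2}\cdot\frac{t^3}{h^8S^3}\bigg)^{j-1}\le\frac{\lambda^2}N\,h^{-4(j-1)} .
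\]
For $j\ge J$ we use $\Eb\bar q^{2j}\le\delta^{2j-2J}\mu_J$. These terms add up to at most
\[
e^{\lambda\delta}\delta^{-2J}\mu_J\le N^{-1}e^{-L/4+11S\log h}\le1/N .
\]
Altogether, $\Eb e^{\lambda\bar q}\le1+(\frac12+2h^{-4}+\lambda^{-2})\lambda^2/N\le e^{\lambda^2/N}$.
\end{proof}

\subsection{The nuclear norm of a Gaussian tensor}

\begin{theo}\label{nuclear}
In every format,
\[
\frac N{\kappa\sqrt L}\le\big(\Eb\|\Gc\|_*^2\big)^{1/2}\le(1+C\eta)\frac N{\sqrt L}.
\]
\end{theo}

We will show that the average of the atoms on which $\Gc$ is nearly maximal is almost a multiple of $\Gc$. To do so we isolate the first Hermite component, a device familiar from Rietz's proof of Grothendieck's inequality \cite{Rie}.

\begin{proof}
The lower bound follows from $N=\Eb\|\Gc\|_F^2\le\Eb[\|\Gc\|\,\|\Gc\|_*]$ and Lemma \ref{opnorm}. If $h<h_0$, then \eqref{crude} and \eqref{elem} give $(\Eb\|\Gc\|_*^2)^{1/2}\le N/\sqrt{n_*}\le CN/\sqrt L$. This is enough, because $\eta\ge c$ in that case. From now on, $h\ge h_0$.

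Define $\tau>0$ by $\tau^2=L_0-S$, so that $S\le\tau^2\le L$. Let $\phi=\mathbf 1_{(\tau,\infty)}/\Pb(\gamma>\tau)$. We expand $\phi=\sum_{i\ge0}a_i\He_i/\sqrt{i!}$, where the $\He_i$ are the monic Hermite polynomials for the standard normal law. Integration by parts and the usual bounds on Mills' ratio give
\[
a_1=\frac{e^{-\tau^2/2}}{\sqrt{2\pi}\,\Pb(\gamma>\tau)}\in[\tau,2\tau],\qquad a_i=\frac{a_1\He_{i-1}(\tau)}{\sqrt{i!}}\quad(i\ge1).
\]
The recursion $\He_{i+1}(\tau)=\tau\He_i(\tau)-i\He_{i-1}(\tau)$ shows that $|\He_i(\tau)|\le(2\tau)^i$ for $i\le\tau^2$. Hence
\begin{equation}\label{coef}
a_i^2\le\Big(\frac{4eL}i\Big)^i\quad(1\le i\le S),\qquad \sum_{i\ge0}a_i^2=\frac1{\Pb(\gamma>\tau)}\le6\sqrt L\,e^{\tau^2/2}.
\end{equation}

Let $\Eb_\Uc$ denote the average over a random atom, with $\Gc$ fixed, and put
\[
\Wc=\Eb_\Uc\big[\phi(\langle\Gc,\Uc\rangle)\,\Uc\big],\qquad
\Hc=\Wc-\frac{a_1}N\Gc=\Eb_\Uc\big[\big(\phi(\langle\Gc,\Uc\rangle)-a_1\langle\Gc,\Uc\rangle\big)\,\Uc\big].
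\]
Since $\phi\ge0$ and $\Eb\phi(\gamma)=1$, we have $\Eb\|\Wc\|_*\le1$. For two fixed atoms $\Uc$ and $\Uc'$, the variables $\langle\Gc,\Uc\rangle$ and $\langle\Gc,\Uc'\rangle$ are standard normal with correlation $\langle\Uc,\Uc'\rangle$. The orthogonality relations of the Hermite polynomials and the symmetry of $q$ therefore give
\[
\Eb\|\Hc\|_F^2=\Eb\Big[q\sum_{i\ne1}a_i^2q^i\Big]=\sum_{j\ge2}a_{2j-1}^2\,\mu_j .
\]
For $2\le j<J$, the index $t=2j-1$ satisfies $t\le S$ and $t\le3(j-1)$. So $a_t^2\le(4eL/t)^{3(j-1)}$. For $j\ge J$ we have $\mu_j\le\mu_J$. Lemma \ref{overlap}, \eqref{coef} and $S\ge e^{h-1}$ now yield
\[
N\,\Eb\|\Hc\|_F^2\le\sum_{j\ge2}\big((4e)^3h^{-5}\big)^{j-1}+6\sqrt{hS}\,e^{-S/2}\le h^{-4}.
\]
By \eqref{crude}, $\Eb\|\Hc\|_*\le h^{-2}$. As $\Gc=(N/a_1)(\Wc-\Hc)$, we obtain
\[
\Eb\|\Gc\|_*\le\frac N\tau\,(1+h^{-2})\le(1+C\eta)\frac N{\sqrt L}.
\]
Finally, the nuclear norm is $\sqrt N$-Lipschitz, so the Gaussian Poincar\'e inequality gives $\operatorname{Var}\|\Gc\|_*\le N$. The claim follows because $\sqrt N\le C\eta N/\sqrt L$.
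\end{proof}

The theorem also determines the volume of $B_*$. Let $\Theta$ be uniform on the Frobenius unit sphere. The Euclidean ball with the same volume as $B_*$ has radius $v=(\Eb\|\Theta\|_*^{-N})^{1/N}$. The inequalities of Jensen and Urysohn give $(\Eb\|\Theta\|_*^2)^{-1/2}\le v\le\Eb\|\Theta\|$, and so
\[
(1+C\eta)^{-1}\sqrt{L/N}\le v\le\kappa\sqrt{L/N}.
\]
For the recovery problem we need the following consequence.

\begin{lemm}\label{interp}
Let $A$ consist of $m\le N-3$ Gaussian filters, and let $\Rc$ be a fixed tensor with $\|\Rc\|_F=1$. There is a random tensor $\Vc$ such that $A\Vc=A\Rc$ almost surely and
\[
\big(\Eb\|\Vc\|_*^2\big)^{1/2}\le(1+C\eta)\sqrt{\frac mL}\sqrt{\frac N{N-m-2}}.
\]
If $h\to\infty$, $m\to\infty$ and $m/N\to0$, then $\|\Vc\|_*\le(1+o_\Pb(1))\sqrt{m/L}$, uniformly in $\Rc$.
\end{lemm}

\begin{proof}
The restriction $A_0$ of $A$ to $\Rc^\perp$ is an $m\times(N-1)$ Gaussian matrix, independent of $\xi=A\Rc$. Take $\Vc=A_0^t(A_0A_0^t)^{-1}\xi$. By a standard property of Wishart matrices, $\|\Vc\|_F^2=\xi^t(A_0A_0^t)^{-1}\xi$ has the law of a ratio $\chi^2_m/\chi^2_{N-m}$ of independent variables. Its mean is $m/(N-m-2)$.

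The law of $\Vc$ is invariant under the orthogonal group of $\Rc^\perp$. So $\Vc$ is distributed as $\|\Vc\|_F\,\Gc'/\|\Gc'\|_F$, where $\Gc'$ is an independent standard Gaussian tensor of $\Rc^\perp$. Therefore
\[
\Eb\|\Vc\|_*^2=\frac m{N-m-2}\cdot\frac{\Eb\|\Gc'\|_*^2}{N-1}.
\]
Jensen's inequality gives $\Eb\|\Gc'\|_*^2\le\Eb\|\Gc\|_*^2$, and Theorem \ref{nuclear} proves the first claim.

In the asymptotic regime, $\|\Vc\|_F/\|\Gc'\|_F=(1+o_\Pb(1))\sqrt m/N$. The variable $\|\Gc'\|_*$ has mean at most $(1+o(1))N/\sqrt L$ and variance at most $N=o(N^2/L)$. Chebyshev's inequality gives the second claim.
\end{proof}

\subsection{The operator norm of a Gaussian tensor with many spikes}

\begin{lemm}\label{spikes}
Let $\Uc_1,\ldots,\Uc_k$ be random atoms, independent of each other and of $\Gc$. If $h\to\infty$ and $kL/N\to0$, then
\[
\Big\|\Gc+\sqrt L\sum_{i\le k}\Uc_i\Big\|\le(1+o_\Pb(1))\sqrt L .
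\]
\end{lemm}

\begin{proof}
Call this tensor $\Tc$, and let $\Uc$ be a further independent random atom. Then $\langle\Tc,\Uc\rangle$ has the law of $\gamma+\sqrt L\sum_iq_i$, where the $q_i$ are copies of $q$ and all the variables are independent.

Fix $\varepsilon\in(0,1)$, put $a=(1+2\varepsilon)\sqrt L$, and apply Lemma \ref{mgf} with $\delta=\varepsilon/8$ and $\lambda=2L/\varepsilon$. Chernoff's bound gives
\[
\Pb\Big(\Big|\sum_i\bar q_i\Big|>\varepsilon\Big)\le2e^{-\lambda\varepsilon+k\lambda^2/N}=e^{-2L+o(L)}.
\]
Let $M$ be the number of indices $i$ with $|q_i|>\delta$. Since $k\le N$, the same lemma gives $\Pb(M\ge1)\le e^{-L/2+o(L)}$ and $\Pb(M\ge2)\le e^{-L+o(L)}$.

Suppose that $|\gamma+\sqrt L\sum_iq_i|>a$ and $|\sum_i\bar q_i|\le\varepsilon$. If $M=0$, then $|\gamma|>(1+\varepsilon)\sqrt L$. If $M=1$, then $|\gamma|>\varepsilon\sqrt L$. As $\gamma$ is independent of $M$, we conclude that
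\[
\Pb(|\langle\Tc,\Uc\rangle|>a)\le e^{-(1+\varepsilon^2)L/2+o(L)}.
\]

Take $r=hL$. By \eqref{mom}, $\Eb|q|^r\ge e^{-L/2-o(L)}$. Markov's inequality then shows that $\Pb(|\langle\Tc,\Uc\rangle|>a\mid\Tc)\le\frac12\Eb|q|^r$ with probability tending to one. On this event, \eqref{mom} gives
\[
\|\Tc\|^r\,\Eb|q|^r\le a^r+\tfrac12\|\Tc\|^r\,\Eb|q|^r .
\]
Hence $\|\Tc\|\le a\,(2/\Eb|q|^r)^{1/r}=(1+o(1))a$. Since $\varepsilon$ is arbitrary, the lemma is proved.
\end{proof}

\subsection{The entropy of the nuclear norm ball}\label{sec:entropy}
The last estimate shows that each atom in a sum contributes an entropy of order $L$, until the total entropy is of order $N$.

\begin{theo}\label{packing}
Let $h\ge h_0$, let $k$ be an integer with $1\le k\le N/(2L)$, and put $\rho=(2k)^{-1/2}$. There is a finite set $\mathfrak P\subset B_*$ with
\[
\log|\mathfrak P|\ge kL/64,
\]
whose elements have Frobenius norm at most $2\rho$ and mutual Frobenius distances at least $\rho$.
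\end{theo}

\begin{proof}
Let $\lambda=L/4$. We say that a sum $\Xc$ of $k$ atoms is \emph{good} if
\[
k/2\le\|\Xc\|_F^2\le2k\qquad\text{and}\qquad \Eb_\Uc e^{\lambda\langle\Xc,\Uc\rangle}\le4e^{k\lambda^2/N}.
\]
Let $\Xc'$ be a sum of $k$ independent random atoms. By \eqref{var}, it violates the first condition with probability at most $8/N$. Lemma \ref{mgf} with $\delta=1$ gives
\[
\Eb\,\Eb_\Uc e^{\lambda\langle\Xc',\Uc\rangle}=(\Eb e^{\lambda q})^k\le e^{k\lambda^2/N},
\]
so it violates the second one with probability at most $1/4$. Thus $\Xc'$ is good with probability at least $1/2$.

For a fixed good tensor $\Xc$, Chernoff's bound and $k\le N/(2L)$ give
\[
\Pb\big(\langle\Xc,\Xc'\rangle>k/4\big)\le\big(4e^{k\lambda^2/N-\lambda/4}\big)^k\le\big(4e^{-L/32}\big)^k .
\]
Let $\mathfrak Q$ be a maximal family of good tensors whose mutual scalar products are at most $k/4$. Its points are at distance at least $\sqrt{k/2}$ from each other, so it is finite. By maximality, every good tensor has a scalar product larger than $k/4$ with some member of $\mathfrak Q$. Therefore $1/2\le|\mathfrak Q|\,(4e^{-L/32})^k$. Since $e^{L/64}\ge8$, this gives $\log|\mathfrak Q|\ge kL/64$. The set $\mathfrak P=k^{-1}\mathfrak Q$ has the required properties.
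\end{proof}

\begin{thebibliography}{99}

\bibitem{AGHKT} A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade and M. Telgarsky, \emph{Tensor decompositions for learning latent variable models}, J. Mach. Learn. Res. \textbf{15} (2014).

\bibitem{AS} G. Aubrun and S. J. Szarek, \emph{Tensor products of convex sets and the volume of separable states on $N$ qudits}, Phys. Rev. A \textbf{73} (2006); arXiv:quant-ph/0503221.

\bibitem{CD} B. Carl and A. Defant, \emph{Asymptotic estimates for approximation quantities of tensor product identities}, J. Approx. Theory \textbf{88} (1997).

\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, \emph{The convex geometry of linear inverse problems}, Found. Comput. Math. \textbf{12} (2012).

\bibitem{CZJ} R. Chen, N. Zhang and B. Jiang, \emph{Tensor nuclear norm minimization with linear constraints}, arXiv:2609.33219.

\bibitem{CLG} G. Chinot, M. L\"offler and S. van de Geer, \emph{On the robustness of minimum norm interpolators and regularized empirical risk minimizers}, arXiv:2012.00807.

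\bibitem{CW} S. Chr\'etien and T. Wei, \emph{Sensing tensors with Gaussian filters}, arXiv:1505.08049.

\bibitem{CW2} S. Chr\'etien and T. Wei, \emph{Convex recovery of tensors using nuclear norm penalization}, arXiv:1506.02520.

\bibitem{DM} S. Dartois and B. McKenna, \emph{A moment-based approach to the injective norm of random tensors}, arXiv:2603.01342.

\bibitem{DIPW} K. Do Ba, P. Indyk, E. Price and D. P. Woodruff, \emph{Lower bounds for sparse recovery}, Proc. ACM-SIAM Symposium on Discrete Algorithms (2010), 1190--1197.

\bibitem{FL} S. Friedland and L.-H. Lim, \emph{Nuclear norm of higher-order tensors}, Math. Comp. \textbf{87} (2018).

\bibitem{Gor} Y. Gordon, \emph{On Milman's inequality and random subspaces which escape through a mesh in $\Rb^n$}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317, Springer, 1988.

\bibitem{GJL} J. Guan, B. Jiang and Z. Li, \emph{On decomposability and subdifferential of the tensor nuclear norm}, arXiv:2510.04647.

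\bibitem{Hei} S. Heinrich, \emph{Lower bounds for the complexity of Monte Carlo function approximation}, J. Complexity \textbf{8} (1992).

\bibitem{KZSS} F. Koehler, L. Zhou, D. J. Sutherland and N. Srebro, \emph{Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting}, arXiv:2106.09276.

\bibitem{KB} T. G. Kolda and B. W. Bader, \emph{Tensor decompositions and applications}, SIAM Rev. \textbf{51} (2009).

\bibitem{KW} R. J. Kunsch and M. Wnuk, \emph{Sharp bounds for non-adaptive randomized approximation of high-dimensional vectors}, arXiv:2608.00148.

\bibitem{LL} Z. Lin and H. Lu, \emph{Sharp fiber comparisons for random tensors}, arXiv:2610.39389.

\bibitem{RYC} G. Raskutti, M. Yuan and H. Chen, \emph{Convex regularization for high-dimensional multiresponse tensor regression}, Ann. Statist. \textbf{47} (2019).

\bibitem{Rie} R. E. Rietz, \emph{A proof of the Grothendieck inequality}, Israel J. Math. \textbf{19} (1974).

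\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi, \emph{Regularized linear regression: a precise analysis of the estimation error}, Proc. Conference on Learning Theory (2015).

\bibitem{TS} R. Tomioka and T. Suzuki, \emph{Spectral norm of random tensors}, arXiv:1407.1870.

\bibitem{Ver} R. Vershynin, \emph{Estimation in high dimensions: a geometric perspective}, arXiv:1405.5103.

\bibitem{Woj} P. Wojtaszczyk, \emph{Stability and instance optimality for Gaussian measurements in compressed sensing}, Found. Comput. Math. \textbf{10} (2010).

\end{thebibliography}

\end{document}
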